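# Treewidth, Pathwidth and the Number of Measured Nodes Needed for Identifiability of Fully Excited Dynamical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamical networks with a known graph, in which the edges carry unknown nonzero proper transfer functions, every node is excited, and $p$ nodes are measured. We ask what such a network must look like if it is identifiable *for all* network matrices. Generic identifiability from three nodes excludes no graph as a minor. In contrast, we show that identifiability for all network matrices forces the DAG-width to be at most $p+1$. As our main result, we prove that if the reverse of every edge is also an edge, then the *pathwidth* is at most $147p$. Matching constructions determine, up to constant factors, the least $p$ among identifiable networks that contain a given undirected graph, with its vertices represented by strongly connected clusters and its edges by links in both directions. This number is governed by treewidth if one-way edges are allowed, and by pathwidth if they are not.

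## 1. Introduction

Many interconnected systems can be modelled by a directed graph whose nodes are scalar signals and whose edges are transfer functions [Van den Hof et al. (2013)]. We assume that this graph is known and that every node is excited, while only some nodes are measured. The network is identifiable if the response of the measured nodes determines all transfer functions.

The appeal of this setup is that a few sensors may suffice for a large network. We are interested in how far this goes. *Which interconnection patterns can occur in a network that is identifiable from $p$ nodes, however large the network is and wherever the sensors are placed?*

Previous work has provided tests for a given set of measured nodes. In [Hendrickx et al. (2019)], *generic* identifiability was characterized by vertex-disjoint paths. Identifiability *for all* network matrices was studied in [van Waarde et al. (2018)], where constrained vertex-disjoint paths were shown to be sufficient. A necessary and sufficient test, the graph simplification process, followed in [van Waarde et al. (2020)]. The explicit lower bounds on $p$ that we know of count sinks, out-neighbours or edges [Hendrickx et al. (2019)]. They already hold for generic identifiability, and so cannot measure the cost of the stronger notion.

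In this paper we relate that cost to the width of the graph. We show that a network that is identifiable for all network matrices from $p$ nodes has DAG-width at most $p+1$. Our main result concerns *bidirectional* networks, in which neighbours influence each other through two unrelated transfer functions. Such a network must have pathwidth at most $147p$, so being tree-like is not enough. We also construct networks showing that treewidth and pathwidth answer the above question up to constant factors, for directed and bidirectional networks respectively, when the pattern is an undirected graph.

The closest graph-theoretic results are those of [Barioli et al. (2013)]. They show that treewidth is at most the positive semidefinite zero forcing number, and that pathwidth is at most the ordinary zero forcing number. Our DAG-width bound is a directed counterpart of the first inequality. Our pathwidth bound does not follow from the second, because bidirectional networks that are identifiable from six nodes can have arbitrarily large zero forcing number (Remark 18).

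Section 2 collects notation and known facts, and Section 3 formulates the problem. The results are proved in Section 4, and Section 5 concludes the paper.

## 2. Preliminaries

The $i$-th unit vector is denoted by $e_i$. The submatrix of $M$ with rows in $A$ and columns in $B$ is denoted by $M_{A,B}$. Rational functions have real coefficients.

### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes, without self-loops or multiple edges. The set of out-neighbours of $i$ is $\mathcal N_i$. Paths may have length zero. We call $\mathcal G$ *bidirectional* if $(i,j)\in\mathcal E$ implies $(j,i)\in\mathcal E$, and then also regard it as an undirected graph. Connectivity and components of a node set refer to the subgraph it induces.

We say that $\mathcal G$ *contains* an undirected graph $\mathcal H$ if there are disjoint, nonempty, strongly connected subsets of $\mathcal V$, called *clusters*, one for each vertex of $\mathcal H$, such that the clusters of adjacent vertices are joined by an edge in each direction. For bidirectional $\mathcal G$, this means that $\mathcal H$ is a minor of $\mathcal G$.

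A *binary tree* is a finite rooted tree in which each vertex has zero or two children.

### 2.2 Width parameters

A *tree decomposition* of $\mathcal H$ is a tree whose vertices carry sets of vertices of $\mathcal H$, called *bags*. Each edge of $\mathcal H$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* $\operatorname{tw}(\mathcal H)$ is the least possible width. Requiring the tree to be a path gives *path decompositions* and the *pathwidth* $\operatorname{pw}(\mathcal H)$. Neither parameter increases under taking minors.

We use the following theorem of [Seymour and Thomas (1993)]. If $\operatorname{tw}(\mathcal H)\ge k$, then one can assign to every set $X$ of at most $k$ vertices a component $\beta(X)$ of $\mathcal H-X$ such that
$$X\subseteq Y\ \Longrightarrow\ \beta(Y)\subseteq\beta(X).\tag{1}$$

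For a directed graph, consider the following game. Cops occupy a set $W$ of at most $k$ nodes, initially empty, and a visible robber occupies another node. In each round the cops announce a new set $W'$. The robber then runs along a directed path that avoids $W\cap W'$ to a node outside $W'$, and is caught if this is impossible. His *territory* is the set of nodes he can reach in $\mathcal G-W$. By [Berwanger et al. (2012)], the *DAG-width* of $\mathcal G$ equals the least $k$ for which the cops can catch the robber without his territory ever gaining a node.

## 3. Problem statement and motivation

We use the model of [van Waarde et al. (2018)]:
$$w(t)=G(q)w(t)+r(t)+v(t),\qquad y(t)=Cw(t).$$
Here $q$ is the forward shift, $r$ is a known excitation and $v$ is a disturbance. The matrix $C$ selects the signals of a set $\mathcal C\subseteq\mathcal V$ of $p$ measured nodes. The network matrix $G(z)$ is *admissible* if it has the following properties.

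- **P1.** Its entries are proper rational functions.
- **P2.** $G_{ji}\neq0$ exactly when $(i,j)\in\mathcal E$.
- **P3.** No principal minor of $\lim_{z\to\infty}(I-G(z))$ vanishes.

No symmetry of $G$ is assumed, even when $\mathcal G$ is bidirectional.

**Definition 1** [van Waarde et al. (2018)]. The pair $(i,\mathcal N_i)$ is *identifiable* from $\mathcal C$ if, for all admissible $G$ and $\bar G$,
$$C(I-G)^{-1}=C(I-\bar G)^{-1}\ \Longrightarrow\ Ge_i=\bar Ge_i.$$
The graph $\mathcal G$ is *identifiable* from $\mathcal C$ if this holds for every $i\in\mathcal V$.

Generic identifiability only asks for uniqueness at almost every $G$. It holds if and only if, for each $i$, there are $|\mathcal N_i|$ vertex-disjoint paths from $\mathcal N_i$ to $\mathcal C$ [Hendrickx et al. (2019)]. This condition excludes no interconnection pattern, as the next example shows.

**Example 2.** Take the complete graph $K_m$ with $m\ge4$. Replace each vertex by a cycle of length $m-1$, and attach one of its edges to each node of that cycle. This gives a bidirectional graph $\mathcal G_m$ in which every node has three neighbours. It contains every graph with at most $m$ vertices.

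Deleting two edges does not disconnect $\mathcal G_m$. Indeed, if no cycle is split, this follows from the 3-edge-connectivity of $K_m$. If a cycle is split, both deleted edges lie on it, and each of its nodes is still attached to the other cycles. Edge and vertex connectivity agree for cubic graphs, so $\mathcal G_m$ is 3-connected. By Menger's theorem, it is generically identifiable from *any three nodes*. We will see that identifiability in the sense of Definition 1 requires at least $m-1$. ∎

The following definition makes our question precise.

**Definition 3.** For an undirected graph $\mathcal H$, let $\mu_{\rm dir}(\mathcal H)$ be the least $p$ such that some directed graph containing $\mathcal H$ is identifiable from $p$ nodes. Define $\mu_{\rm bi}(\mathcal H)$ in the same way, allowing only bidirectional graphs.

Our goal is to determine both numbers up to constant factors.

## 4. Main results

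Section 4.1 expresses identifiability in terms of node sets. Sections 4.2 and 4.3 give lower bounds on $p$ for directed and bidirectional networks. Section 4.4 gives the matching constructions.

### 4.1 Blind sets

**Definition 4.** A nonempty set $S\subseteq\mathcal V\setminus\mathcal C$ is *blind for $i$* if

- **(B1)** every node of $S$ can be reached from $S\cap\mathcal N_i$ by a path inside $S$, and
- **(B2)** no node outside $S\cup\mathcal N_i$ has exactly one in-neighbour in $S$.

Condition (B2) is modelled on the *forts* of zero forcing [Brimkov et al. (2019)]. The next lemma is a reformulation of the test of [van Waarde et al. (2020)]. We include a direct proof.

**Lemma 5.** The pair $(i,\mathcal N_i)$ is identifiable from $\mathcal C$ if and only if no set is blind for $i$.

*Proof.* Suppose that $G$ and $\bar G$ violate Definition 1. Then $C(I-G)^{-1}(G-\bar G)=0$. Hence $x:=(I-G)^{-1}(G-\bar G)e_i$ is a nonzero vector with
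$$Cx=0,\qquad x_v=\sum_uG_{vu}x_u\quad\text{for all }v\notin\mathcal N_i.\tag{2}$$
Let $S$ be the support of $x$. It avoids $\mathcal C$, and it satisfies (B2) by (2) and P2. Let $S_0$ consist of the nodes of $S$ that cannot be reached as in (B1). Then $S_0$ avoids $\mathcal N_i$ and receives no edge from $S\setminus S_0$. Thus $(I-G)_{S_0,S_0}x_{S_0}=0$, and P3 forces $S_0=\emptyset$. So $S$ is blind.

Conversely, let $S$ be blind for $i$. For $v\in S$, let $d(v)\le n-1$ be the distance from $S\cap\mathcal N_i$ to $v$ inside $S$, and put $x_v:=z^{-d(v)}$. Put $x_v:=0$ for $v\notin S$.

For every $v\notin\mathcal N_i$ with an in-neighbour in $S$, select one such in-neighbour $\pi(v)$. If $v\in S$, select it with $d(\pi(v))=d(v)-1$. Fix $\eta>0$, give all edges other than the edges $(\pi(v),v)$ the transfer function $\eta z^{-n-1}$, and define
$$G_{v\pi(v)}:=\frac1{x_{\pi(v)}}\Big(x_v-\sum_{u\ne\pi(v)}G_{vu}x_u\Big).$$
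If $v\in S$, this equals $z^{-1}$ plus higher powers of $z^{-1}$. If $v\notin S$, the sum has a nonzero term by (B2), and its terms cannot cancel. Every edge therefore carries a nonzero polynomial in $z^{-1}$ without constant term. Hence $G$ is admissible, and (2) holds.

The vector $(I-G)x$ is nonzero and supported in $\mathcal N_i$. For small $\varepsilon>0$, the matrix $\bar G:=G+\varepsilon z^{-1}(I-G)xe_i^\top$ is therefore admissible and differs from $G$ in column $i$. Since $C(I-G)^{-1}(I-\bar G)=C-\varepsilon z^{-1}Cxe_i^\top=C$, the pair $(i,\mathcal N_i)$ is not identifiable. □

**Remark 6.** As $\eta,\varepsilon\to0$, both matrices in this construction tend coefficientwise to $z^{-1}$ times the adjacency matrix of a directed forest. So $\det(I-G)$ and $\det(I-\bar G)$ tend to $1$, and both networks are stable for small $\eta$ and $\varepsilon$. All results below thus remain valid if Definition 1 is restricted to stable networks with strictly proper finite impulse responses on the edges.

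### 4.2 Directed networks

Our first bound reads the absence of blind sets as a strategy for the cops.

**Theorem 7.** If $\mathcal G$ is identifiable from $p$ nodes, then its DAG-width is at most $p+1$. Moreover, every undirected graph $\mathcal H$ contained in $\mathcal G$ satisfies $\operatorname{tw}(\mathcal H)\le p$.

*Proof.* The cops first occupy $\mathcal C$. Suppose that they occupy a set $W$ with $|W|\le p$, that the robber is at $u$, and that his territory $A$ avoids $\mathcal C$.

If $u$ has an in-neighbour $i$, then $A$ satisfies (B1) for $i$. By Lemma 5, some node $k\notin A$ has exactly one in-neighbour $j$ in $A$. Necessarily $k\in W$. If $u$ has no in-neighbour, put $j=k=u$.

The spare cop lands on $j$. The new territory lies in $A\setminus\{j\}$ and has no edge to $k$. The cop on $k$ can thus be lifted without enlarging it. We are back in the original situation with a strictly smaller territory, so $p+1$ cops win.

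Now suppose that $\operatorname{tw}(\mathcal H)\ge p+1$, and take $\beta$ as in (1). Let $X$ be the set of vertices of $\mathcal H$ whose clusters hold a cop. The union of the clusters of $\beta(X)$ is strongly connected and free of cops. In the above strategy each round only adds or only removes cops. By (1), the robber can therefore stay in the clusters of the current $\beta(X)$ forever, a contradiction. □

Since $\operatorname{tw}(K_m)=m-1$, this proves the last claim of Example 2.

**Remark 8.** Both bounds are attained by the bidirectional graph $K_{p+1}$, which is identifiable from any $p$ nodes by Lemma 5.

Edge directions cannot be ignored in Theorem 7. Take two paths $a_N\to\dots\to a_1$ and $b_N\to\dots\to b_1$, and add the edges $a_t\to b_{\sigma(t)}$ for a permutation $\sigma$. The two paths provide constrained vertex-disjoint paths for every $\mathcal N_i$. So the graph is identifiable from $\{a_1,b_1\}$ by [van Waarde et al. (2018)]. Yet for $N=m^2$ and suitable $\sigma$, contracting segments of $m$ nodes gives a $K_{m,m}$ minor of the underlying undirected graph.

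### 4.3 Bidirectional networks

In this section $\mathcal G$ is bidirectional. For $A\subseteq\mathcal V$, let $\partial A$ be the set of nodes outside $A$ with a neighbour in $A$, and put $\lambda(A):=|\partial A|$. A *region* is a nonempty connected subset of $\mathcal V\setminus\mathcal C$. Two regions are *apart* if they are disjoint and no edge joins them.

A node $j\in A$ is *exposed* in $A$ if it is the only neighbour in $A$ of some node $k\notin A$. In that case $j$ is also exposed in every subset of $A$ that contains it. Moreover,
$$\lambda(A')\le\lambda(A)\quad\text{for every union }A'\text{ of components of }A\setminus\{j\},\tag{3}$$
because $\partial A'\subseteq(\partial A\setminus\{k\})\cup\{j\}$.

We start with an example that shows why branching costs sensors.

**Example 9.** Let $P$ and $P'$ be regions that are apart, with $\partial P=\partial P'\neq\emptyset$. Every node $i$ of this common boundary sends signals into both regions, and these signals can cancel at each boundary node. Indeed, $P\cup P'$ is blind for $i$. In an identifiable network, one of two branches must therefore have a smaller boundary than the two together. ∎

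We now quantify this loss. In Lemmas 10–13 we assume that $\mathcal G$ has no isolated nodes and is identifiable from $\mathcal C$.

**Lemma 10.** Every region has an exposed node. So does every union of two regions that are apart.

*Proof.* A region satisfies (B1) for any neighbour $i$ of one of its nodes. By Lemma 5 it violates (B2), so it has an exposed node. If two regions that are apart have a common neighbour $i$, their union satisfies (B1) for $i$, and the same argument applies. Otherwise, an exposed node of either region is exposed in the union. □

A *step* replaces a region $R$ by a component of $R\setminus\{j\}$, where $j$ is exposed in $R$. We write $R'\preceq R$ if $R'$ is obtained from $R$ by zero or more steps. By (3), this implies $\lambda(R')\le\lambda(R)$.

**Lemma 11.** Let $R\preceq P$, let $A\subseteq P$ be a region, and let $K$ be a component of $A\cap R$. Then $\lambda(K)\le\lambda(A)$.

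*Proof.* Let $P=P_0,\dots,P_t=R$ be a sequence of steps, with exposed nodes $j_0,\dots,j_{t-1}$. Let $K_h$ be the component of $A\cap P_h$ that contains $K$, so that $K_0=A$ and $K_t=K$. If $j_h\notin K_h$, then $K_{h+1}=K_h$. Otherwise $j_h$ is exposed in $K_h$, and $K_{h+1}$ is a component of $K_h\setminus\{j_h\}$. Hence $K\preceq A$. □

Let $s(A)$ be one plus the pathwidth of the subgraph induced by $A$, with $s(\emptyset):=0$. A *fork* of a region $R$ is a pair of distinct components $P,P'$ of $D\setminus\{j\}$, where $D\preceq R$ and $j$ is exposed in $D$. The regions $P$ and $P'$ are then apart, and (3) gives $\lambda(P\cup P')\le\lambda(R)$. Define
$$f(R):=\max_{\text{forks of }R}\min\{s(P),s(P')\},\qquad\gamma(R):=s(R)-f(R)\ge0,$$
where $f(R):=0$ if $R$ has no fork.

A *sweep* of $R$ is a sequence $R=R_0,\dots,R_t$ in which $R_{h+1}$ is a component of $R_h\setminus\{j_h\}$ with the largest value of $s$, for some node $j_h$ exposed in $R_h$. If $R_h=\{j_h\}$, we take $R_{h+1}=\emptyset$.

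**Lemma 12.** Let $m\ge1$, and let $R_0,\dots,R_t$ be a sweep of $R$ with $|R\cap\partial R_h|\le m-1$ for all $h<t$. Then
$$s(R)\le m+\max\{f(R),s(R_t)\}.$$
In particular, $\gamma(R)\le\lambda(R)+1$ for every region $R$.

*Proof.* The case $t=0$ is trivial. For $h<t$, put $X_h:=(R\cap\partial R_h)\cup\{j_h\}$. Then $|X_h|\le m$ and, by induction, $X_h\subseteq\{j_0,\dots,j_h\}$.

Let $D$ be a component of $R_h\setminus\{j_h\}$ other than $R_{h+1}$. It forms a fork with $R_{h+1}$, and $s(D)\le s(R_{h+1})$. Hence $s(D)\le f(R)$. We also have $R\cap\partial D\subseteq X_h$, and likewise $R\cap\partial R_t\subseteq X_{t-1}$.

For $h=0,\dots,t-1$, list the bag $X_h$, followed by the bags of optimal path decompositions of these components $D$, each enlarged by $X_h$. Finish with an optimal path decomposition of $R_t$, each bag enlarged by $X_{t-1}$.

For $l>h$, the node $j_h$ lies in $X_l$ exactly when it has a neighbour in $R_l$. Since the sets $R_l$ decrease, $j_h$ occurs in consecutive bags. An edge between $j_h$ and $j_l$ lies in $X_l$, and all other edges are covered by construction. We have thus obtained a path decomposition of $R$ with the required bag size.

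For the last claim, use Lemma 10 to sweep until $R_t=\emptyset$, and take $m=\lambda(R)+1$. □

Put $\varphi(R):=s(R)-2\lambda(R)$. We call a region $R$ *tight* if $\varphi(R')\le\varphi(R)$ for all $R'\preceq R$. The next lemma is the quantitative form of Example 9. Its proof sweeps two regions at once, somewhat as in searching for several robbers [Richerby and Thilikos (2009)].

**Lemma 13.** Let $P$ and $P'$ be regions that are apart, and let $R\preceq P$ and $R'\preceq P'$ be tight. Then
$$\min\{\gamma(R),\gamma(R')\}\le3\delta,\qquad\text{where }\delta:=\lambda(P\cup P')-\min\{\lambda(R),\lambda(R')\}.$$

*Proof.* By Lemma 10, some node of $\partial(P\cup P')=\partial P\cup\partial P'$ is adjacent to only one of $P$ and $P'$. Hence $\delta\ge1$. Put $m:=2\delta+1\le3\delta$, and suppose for a contradiction that $\gamma(R)>m$ and $\gamma(R')>m$.

We maintain regions $A\subseteq P$ and $A'\subseteq P'$, and regions $K$ and $K'$, with the following properties:

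1. $\lambda(A\cup A')\le\lambda(P\cup P')$.
2. $K$ is a component of $A\cap R$, it is the last member of a sweep of $R$, and $s(K)\ge s(R)-m$.
3. The same holds for $K'$, $A'$ and $R'$.

Initially $(A,K,A',K')=(P,R,P',R')$. As long as $|R\cap\partial K|<m$ and $|R'\cap\partial K'|<m$, we make the following update.

By Lemma 10, some node $j$ is exposed in $A\cup A'$. Assume by symmetry that $j\in A$. If $j\in K$, then $j$ is exposed in $K$, and we extend the sweep by removing $j$. Since $m+f(R)<s(R)$, Lemma 12 shows that the new $K$ satisfies $s(K)\ge s(R)-m>0$. In particular, it is nonempty. If $j\notin K$, we leave $K$ unchanged. In both cases we replace $A$ by the component of $A\setminus\{j\}$ that contains $K$. Properties 2 and 3 are preserved, and so is Property 1, by (3).

Each update shrinks $A\cup A'$, so the procedure stops. By symmetry we may assume that then $|R\cap\partial K|\ge m$. Since $K$ is a component of $A\cap R$, the nodes of $R\cap\partial K$ lie in $\partial A$. They do not lie in $\partial A'$, because $P$ and $P'$ are apart. Using Lemma 11, we obtain
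$$\lambda(P\cup P')\ge\lambda(A\cup A')\ge m+\lambda(A')\ge m+\lambda(K').$$
Finally, $K'\preceq R'$ and $s(K')\ge s(R')-m$, so tightness gives $\lambda(K')\ge\lambda(R')-m/2$. It follows that $\delta\ge m/2=\delta+\tfrac12$, a contradiction. □

Lemma 13 may bound $\gamma$ in one branch by the loss of boundary in a *different* branch, so it cannot simply be summed along a branch. We overcome this by averaging.

**Lemma 14.** Let each vertex $x$ of a binary tree carry numbers $\lambda_x\in[0,p]$ and $\gamma_x\in[0,2p]$, where $\lambda$ does not increase from parent to child. Suppose that
$$\min\{\gamma_x,\gamma_y\}\le3\big(\lambda_v-\min\{\lambda_x,\lambda_y\}\big)\tag{4}$$
whenever $x\ne y$ have equal depth and $v$ is their last common ancestor. Then $\sum\gamma_x\le144p$ along some path from the root to a leaf.

*Proof.* Write $|x|$ for the depth of $x$. For a vertex $u$ other than the root, let $\ell_u\ge0$ be the decrease of $\lambda$ from the parent of $u$ to $u$. Walk from the root to a leaf, choosing each child with probability $\frac12$. The total decrease of $\lambda$ is at most $p$, so
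$$\sum_u2^{-|u|}\ell_u\le p.\tag{5}$$
The expected sum of $\gamma$ along the walk is $E:=\sum_d2^{-d}\Gamma_d$, where $\Gamma_d:=\sum_{|x|=d}\gamma_x$. It suffices to show that $E\le144p$.

Let $r_g:=1+g(g+1)/2$. Then $r_0=1$, $r_1=2$, $r_2=4$, and
$$\sum_{g\ge3}\frac1{r_g}\le\frac23,\qquad\sum_{g\ge0}2^{-g}r_g=6.\tag{6}$$

Fix $d$. To each vertex $v$ of depth $d-g$, with $g\ge0$, we assign a list $L(v)$ of at most $r_g$ descendants of depth $d$. If $g=0$, then $L(v):=\{v\}$. Otherwise we merge the lists of the children of $v$, if any, and keep the $r_g$ members with the largest $\gamma$, or all members if there are fewer. The others are *dropped at $v$*. Nothing is dropped unless $g\ge3$.

Suppose that $y_1,\dots,y_k$ are dropped at $v$, in order of nonincreasing $\gamma$. Then $\gamma_{y_1}$ is at most the average of $\gamma$ over the $r_g$ members of $L(v)$. For $h\ge2$, condition (4) and the monotonicity of $\lambda$ give
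$$\gamma_{y_h}\le3(\lambda_v-\lambda_{y_{h-1}})+3(\lambda_v-\lambda_{y_h}).$$
Consequently,
$$\sum_h\gamma_{y_h}\le\frac1{r_g}\sum_{x\in L(v)}\gamma_x+6\sum_h(\lambda_v-\lambda_{y_h}).\tag{7}$$

We add (7) over all vertices at which something is dropped. Vertices of equal depth have disjoint lists, so by (6) the first terms add up to at most $\frac23\Gamma_d$.

For the second terms, note that $\lambda_v-\lambda_y$ is the sum of $\ell_u$ over the vertices $u\neq v$ of the path from $v$ to $y$. If $y$ is dropped at $v$, then $y\in L(u)$ for all these $u$. Each $y$ is dropped at most once, so $\ell_u$ is counted at most $r_{d-|u|}$ times.

Finally, at most $r_d$ vertices of depth $d$ are never dropped. Altogether,
$$\Gamma_d\le2p\,r_d+\tfrac23\Gamma_d+6\sum_{1\le|u|\le d}r_{d-|u|}\,\ell_u.$$
Multiply by $2^{-d}$ and sum over $d$. By (5) and (6), we get $E/3\le12p+36p$, that is, $E\le144p$. □

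We can now prove our main result.

**Theorem 15.** If a bidirectional graph $\mathcal G$ is identifiable from $p$ nodes, then $\operatorname{pw}(\mathcal G)\le147p$.

*Proof.* The claim is trivial if there are no edges. Otherwise we may delete the isolated nodes, and Lemma 10 gives $p\ge1$. Let $Q$ be a component of $\mathcal V\setminus\mathcal C$, so that $\lambda(Q)\le p$.

For a region $P$, let $P^*$ maximize $\varphi$ among all regions $R\preceq P$. Then $P^*$ is tight and $\varphi(P^*)\ge\varphi(P)$.

We build a binary tree whose vertices $x$ carry tight regions $R_x$. The root carries $Q^*$. If $R_x$ has no fork, then $x$ is a leaf. Otherwise we choose a fork $P,P'$ attaining $f(R_x)$, and give $x$ two children carrying $P^*$ and $(P')^*$. The regions shrink strictly, so the tree is finite.

Put $\lambda_x:=\lambda(R_x)$ and $\gamma_x:=\gamma(R_x)$. By (3), $\lambda_x$ is at most $p$ and does not increase from parent to child. By Lemma 12, $\gamma_x\le p+1\le2p$. Condition (4) follows from Lemma 13, applied to the fork chosen at $v$, since that fork satisfies $\lambda(P\cup P')\le\lambda_v$. Thus Lemma 14 applies.

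If a child $y$ of $x$ carries $P^*$, then
$$\varphi(R_x)=\gamma_x+f(R_x)-2\lambda(R_x)\le\gamma_x+s(P)-2\lambda(P)\le\gamma_x+\varphi(R_y).$$
At a leaf $x$ we have $\varphi(R_x)\le\gamma_x$. Summing along the path given by Lemma 14 yields $\varphi(Q)\le\varphi(Q^*)\le144p$, and hence $s(Q)\le146p$.

Concatenate optimal path decompositions of all components $Q$, and add $\mathcal C$ to every bag. The result is a path decomposition of $\mathcal G$ with bags of size at most $147p$. □

In a well-connected network with too few sensors, identifiability fails at most nodes.

**Proposition 16.** Let $\mathcal G$ be bidirectional, and let $\alpha>0$ be such that $\lambda(A)\ge\alpha|A|$ whenever $|A|\le n/2$. Let $\mathcal C$ be any set of $p$ nodes, and put $\nu:=(p+1)(1+1/\alpha)$. If $n>4\nu$, then $(i,\mathcal N_i)$ is identifiable from $\mathcal C$ for at most $\nu$ nodes $i$.

*Proof.* Let $|W|\le p+1$. A union of components of $\mathcal G-W$ with at most $n/2$ nodes has at most $(p+1)/\alpha<n/4$ nodes. Adding components one at a time shows that some component has more than $n/2$ nodes. The remaining components then have at most $(p+1)/\alpha$ nodes in total, so the large one has at least $n-\nu$.

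Taking $W=\mathcal C$, we find a region $A$ with $|A|\ge n-\nu$ and $\lambda(A)\le p$. Choose such a region of least cardinality. If $j$ were exposed in $A$, the large component of $\mathcal G-(\partial A\cup\{j\})$ would meet $A$, and so be a component of $A\setminus\{j\}$. By (3), this contradicts minimality. Hence $A$ has no exposed node, and it is blind for every $i\in A$. □

With probability tending to one, a random cubic graph is 3-connected [Wormald (1981)] and satisfies this expansion condition for an absolute constant $\alpha$ [Bollobás (1988)]. Any three sensors then give generic identifiability. For all network matrices, however, $p\ge1$ sensors identify the outgoing edges of only $O(p)$ nodes.

### 4.4 Matching constructions

For bidirectional networks we use the product of a complete graph and a path, which plays a similar role for zero forcing in [Barioli et al. (2013)].

**Lemma 17.** Every undirected graph $\mathcal H$ is contained in a bidirectional graph that is identifiable from $2\operatorname{pw}(\mathcal H)+2$ nodes.

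*Proof.* Put $k:=\operatorname{pw}(\mathcal H)+1$, and let $X_1,\dots,X_{L-1}$ be the bags of an optimal path decomposition. Take nodes $(r,t)$ for $1\le r\le k$ and $0\le t\le L$, and call $t$ the *column*. Join $(r,t)$ to $(r,t+1)$, and join any two nodes in the same column. Measure columns $0$ and $L$.

Colour the vertices of $\mathcal H$ greedily with $k$ colours, so that vertices sharing a bag have different colours. Give a vertex $h$ of colour $r$ the cluster $\{(r,t)\mid h\in X_t\}$. These clusters show that the network contains $\mathcal H$.

Suppose that $S$ is blind for a node $i$ in column $t$, and let $(r,u)$ lie in the first column that meets $S$. Then $u\ge1$, and $(r,u-1)$ has exactly one neighbour in $S$. By (B2) it belongs to $\mathcal N_i$, which forces $u\ge t$. The same argument from the other end confines $S$ to column $t$.

Now every $(r,t)\in S$ has $(r,t-1)\in\mathcal N_i$, which means that $(r,t)=i$. Thus $S=\{i\}$, contradicting (B1). By Lemma 5, the network is identifiable. □

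**Remark 18.** Take $k=3$ in this network, and subdivide every edge inside a column by a new node. No node has exactly one neighbour among the three new nodes of a given column, so every zero forcing set must contain one of them. The zero forcing number is thus at least $L+1$.

Nevertheless, the same six measured nodes give identifiability. Suppose that $S$ is blind for a node $i$ in column $t$. By (B1), any other column that meets $S$ does so in an old node. The proof above then confines $S$ to column $t$, and shows that $S$ contains no old node other than $i$. By (B1), $i$ is old, and $S$ contains a new neighbour $j$ of $i$ but not the new node opposite to $i$. The other neighbour of $j$ then violates (B2).

With one-way edges, the obstruction of Example 9 can be avoided by letting different nodes feed the two branches.

**Lemma 19.** Every undirected graph $\mathcal H$ is contained in a directed graph that is identifiable from $2\operatorname{tw}(\mathcal H)+2$ nodes.

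*Proof.* Put $k:=\operatorname{tw}(\mathcal H)+1$. By duplicating bags, choose an optimal rooted tree decomposition with at most two children per vertex. Subdivide each tree edge by a vertex carrying the intersection of the two bags. Then add leaves with empty bags so that all previous vertices have two children. Denote the parent of $t$ by $t^-$ and its children by $t0$ and $t1$.

For each tree vertex $t$, introduce a *layer* of nodes $a_t^r,b_t^r$ with $1\le r\le k$. The edges are
$$a_t^r\to a_{t^-}^r,\quad b_t^r\to b_{t^-}^r,\quad a_t^r\to b_{t0}^r,\quad b_t^r\to a_{t1}^r,\quad a_t^r\to a_t^{r'}\ \ (r'\ne r),$$
whenever the indicated layers exist. Measure the $2k$ nodes of the root layer.

We first show that the network contains $\mathcal H$. If $t$ is not a leaf, let $Z_t^r$ be the cycle
$$a_t^r\to b_{t0}^r\to b_t^r\to a_{t1}^r\to a_t^r.$$
Two cycles $Z_t^r$ and $Z_u^r$ meet exactly when $t$ and $u$ are equal or adjacent.

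Colour the vertices of $\mathcal H$ greedily from the root with $k$ colours, so that vertices sharing a bag have different colours. The cluster of a vertex $h$ of colour $r$ is the union of the cycles $Z_t^r$ over all $t$ whose bag contains $h$. It is strongly connected. By the subdivision, distinct vertices of equal colour never lie in adjacent bags, so the clusters are disjoint. Adjacent vertices of $\mathcal H$ share a bag $t$, and their clusters are joined in both directions by the edges between the nodes $a_t^r$.

Next, suppose that $S$ is blind for a node $i$ in layer $t$. Let $V_u$ denote the union of the layers of $u$ and its descendants. We claim that $S\subseteq V_t$, and that $S$ contains no node of layer $t$ other than $i$.

This is clear if $t$ is the root. Otherwise, we descend from the root to $t$. Let $u$ be a proper ancestor of $t$ whose layer avoids $S$, and let $u'$ be its child towards $t$. Then $S\cap\mathcal N_i\subseteq V_{u'}$, and (B1) gives $S\subseteq V_{u'}$. A node of $S$ in layer $u'$ is therefore the only in-neighbour in $S$ of its copy in layer $u$. By (B2), that copy belongs to $\mathcal N_i$, which happens only if the node is $i$ itself. The claim follows by induction.

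Suppose that $i=a_t^r$. By the claim and (B1), $t$ is not a leaf and $S\cap\mathcal N_i=\{b_{t0}^r\}$. All edges entering $V_{t1}$ start at nodes $b_t^{r'}\notin S$, so $S$ avoids $V_{t1}$. Hence $b_t^r\notin S\cup\mathcal N_i$ has exactly one in-neighbour in $S$, contrary to (B2).

If $i=b_t^r$, then in the same way $S\cap\mathcal N_i=\{a_{t1}^r\}$, the set $S$ avoids $V_{t0}$, and $a_t^r$ violates (B2). By Lemma 5, the network is identifiable. □

Together, these results answer the question of Section 3.

**Theorem 20.** For every undirected graph $\mathcal H$,
$$\operatorname{tw}(\mathcal H)\le\mu_{\rm dir}(\mathcal H)\le2\operatorname{tw}(\mathcal H)+2$$
and
$$\tfrac1{147}\operatorname{pw}(\mathcal H)\le\mu_{\rm bi}(\mathcal H)\le2\operatorname{pw}(\mathcal H)+2.$$

*Proof.* The first line follows from Theorem 7 and Lemma 19. The second follows from Theorem 15, the monotonicity of pathwidth under minors, and Lemma 17. □

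**Example 21.** The complete binary tree of depth $h\ge1$ has treewidth $1$ and pathwidth $\lceil h/2\rceil$. For every $h$, it is contained in a directed network that is identifiable from four nodes. It is also contained in a bidirectional network that is generically identifiable from three nodes. However, every identifiable bidirectional network that contains it has at least $h/294$ measured nodes. ∎

## 5. Conclusions

We have studied which interconnection patterns are compatible with identifiability for all network matrices, when all nodes are excited and few are measured. Generic identifiability excludes no pattern once three sensors are available. For the stronger notion, the number of sensors that an undirected pattern requires is, up to constant factors, its treewidth in directed networks and its pathwidth in bidirectional networks. No placement of the sensors avoids these lower bounds.

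For an individual network, small width is necessary but not sufficient. For instance, a bidirectional star has pathwidth one and needs at least as many sensors as it has leaves. We have not optimized the constant $147$, and its best value remains open.
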